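# ON EXTENSION OF UNIFORMLY CONTINUOUS QUASICONVEX-QUASICONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a function $f(y,t)$ *quasi-saddle* if it is quasiconvex in $y$ and quasiconcave in $t$. Let $Y$ be a subspace, of dimension at least two, of a normed space $X$. We prove that all uniformly continuous quasi-saddle functions on $Y\times\mathbb R^6$ have uniformly continuous quasi-saddle extensions to $X\times\mathbb R^6$ if and only if $Y$ is locally complemented in $X$. For Lipschitz functions, the optimal factor by which the Lipschitz constant in $y$ grows is exactly the constant of local complementation.

We also prove that if $A\subset X$ is a nontrivial uniformly convex set and $T$ is a bounded convex set, then every uniformly continuous quasi-saddle function on $A\times T$ has a uniformly continuous quasi-saddle extension to $X\times T$.

*Mathematics Subject Classification.* Primary 26B25, 46B20; Secondary 52A05, 49J35.

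*Key words and phrases.* Quasiconvex-quasiconcave function, extension, locally complemented subspace, uniformly convex set.

## 1. Introduction

A real function on a product of two convex sets will be called *quasi-saddle* if it is quasiconvex in the first variable and quasiconcave in the second (see Definition 2.1). This is the convexity hypothesis of Sion's minimax theorem [11], and the usual form in which quasiconvexity enters the theory of zero-sum games.

De Bernardi and Veselý [1] proved two extension theorems for uniformly continuous quasiconvex functions. Such a function extends to a normed space $X$ from any subspace $Y$, with the same modulus of continuity. It also extends from any uniformly convex set, possibly with a worse modulus. The same authors studied continuous extension from subspaces in [2], and obstructions to extension from convex bodies in [3, 4]. These papers deal with one function at a time. We ask whether the two theorems of [1] survive when the function depends quasiconcavely on a parameter and the extension is required to do the same.

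For subspaces one would expect a positive answer. Nothing is lost when the parameter is absent, by [1]. Nothing is lost for Lipschitz functions that are convex in the first variable either (Observation 2.2).

After some preliminaries, Section 3 shows that the answer depends on the linear position of $Y$ in $X$. Suppose that $\dim Y\ge2$, and let $\lambda(Y,X)\in[1,\infty]$ be the least norm of a linear extension operator $Y^*\to X^*$. By our main result, Theorem 3.6, this number is precisely the optimal loss in the Lipschitz constant. If it is infinite, some Lipschitz quasi-saddle function on $Y\times\mathbb R^6$ has no uniformly continuous quasi-saddle extension at all. There is a similar example with a bounded, infinite-dimensional parameter set. Consequently, extendability from all subspaces characterizes the Banach spaces isomorphic to a Hilbert space.

Local complementation goes back to Fakhoury [5] and Kalton [9], and its sufficiency here follows from a standard compactness argument (compare [7, Proposition 5.5]). The new point is its necessity. We do not assume that the extension depends linearly on the function: the linear operator is recovered from the level sets of an arbitrary extension of a single scalar function.

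Section 4 treats uniformly convex sets. Theorem 4.4 says that the second theorem of [1] does survive, for bounded parameter sets. We follow [1] in extending sub-level sets rather than functions. In place of the supporting cones used there, we use convex hulls of balls whose radii are convex functions of the parameter. As a corollary, uniformly continuous quasi-saddle functions on a product of two nontrivial uniformly convex sets extend in both variables.

## 2. Preliminaries

**2.1. Notation.** All spaces are real. Throughout, $X$ and $Z$ are normed spaces, $\dim X\ge 2$, and $T\subset Z$ is a nonempty convex set. The product $X\times Z$ carries the norm $\|x\|+\|t\|$. We write $U_X$ and $B_X$ for the open and closed unit balls, and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. The symbol $[g<\alpha]$ denotes the set of points of the domain of $g$ at which $g<\alpha$, and similarly for other inequalities. We put
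$$\chi(s):=\max\{-1,\min\{1,s\}\}.$$

As in [1], an *invertible modulus of continuity* is a modulus of continuity which is an increasing homeomorphism of $[0,\infty)$. A uniformly continuous function on a convex set has such a modulus, and it is bounded if the set is bounded [1, Lemma 2.1 and Fact 2.2].

**2.2. Quasi-saddle functions and their sub-level sets.**

**Definition 2.1.** Let $E\subset X$ be convex. A function $f\colon E\times T\to\mathbb R$ is *quasi-saddle* if $f(\cdot,t)$ and $-f(x,\cdot)$ are quasiconvex for all $t\in T$ and $x\in E$.

Equivalently, for each $\alpha\in\mathbb R$ the sets $D(t)=[f(\cdot,t)\le\alpha]$ are convex and satisfy
$$D(t)\subset D(t_1)\cup D(t_2)\quad\text{whenever } t\in[t_1,t_2]. \tag{1}$$
Strict sub-level sets can be used instead. The class is stable under pointwise limits, affine changes of either variable, and composition with nondecreasing real functions.

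The folklore extension formula for convex functions respects quasiconcavity in a parameter.

**Observation 2.2.** *Let $f$ be quasi-saddle on $E\times T$, where $E\neq\emptyset$ and each $f(\cdot,t)$ is convex and $L$-Lipschitz. Then $F(x,t)=\inf_{y\in E}\{f(y,t)+L\|x-y\|\}$ extends $f$ to $X\times T$ with the same properties.*

Indeed, an infimum of quasiconcave functions is quasiconcave.

**2.3. Locally complemented subspaces.** For a subspace $Y\subset X$, define
$$\lambda(Y,X):=\inf\{\|L\|:\ L\colon Y^*\to X^*\text{ is linear and }(Lv)|_Y=v\text{ for all }v\in Y^*\}.$$
The subspace is *locally complemented* if $\lambda(Y,X)<\infty$. If $Y$ is reflexive, taking adjoints shows that $\lambda(Y,X)$ is the infimum of the norms of the projections of $X$ onto $Y$.

**Fact 2.3** ([5, 9]). *Let $\lambda(Y,X)<\infty$. For each finite-dimensional subspace $M\subset X$ and each $\varepsilon>0$, there is a linear map $P\colon M\to Y$ which is the identity on $M\cap Y$ and satisfies $\|P\|\le\lambda(Y,X)+\varepsilon$.*

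For Banach spaces this follows from the principle of local reflexivity. For normed spaces, pass to the completions and then perturb $P$ slightly on a complement of $M\cap Y$ in $M$.

## 3. Extension from a subspace

**Convention.** *In this section, $Y$ is a subspace of $X$ with $\dim Y\ge2$.*

**3.1. Liftings of triples.** We begin by reducing linearity to three-term relations.

**Definition 3.1.** A *triple* is a set $\sigma=\{a,b,c\}\subset Y^*$ such that $a,b$ are linearly independent and $a+b+c=0$. For each triple we fix an ordering $(a,b,c)$. Let $\mathcal S$ be a nonempty family of triples with union $V$. A *$\lambda$-lifting* of $\mathcal S$ is a family $(L_v)_{v\in V}$ in $X^*$ such that
$$L_v|_Y=v,\quad \|L_v\|\le\lambda\|v\|\quad(v\in V),\qquad L_a+L_b+L_c=0\quad(\{a,b,c\}\in\mathcal S).$$

Two members of a triple determine the third. Hence *distinct triples have at most one common member*.

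**Lemma 3.2.** *If every finite family of triples has a $\lambda$-lifting, then $\lambda(Y,X)\le\lambda$.*

*Proof.* Necessarily $\lambda\ge1$. For each $v\ne0$, the extensions of $v$ of norm at most $\lambda\|v\|$ form a nonempty weak$^*$ compact set. Each relation $L_a+L_b+L_c=0$ defines a closed subset of the product of these sets. By compactness, the family of all triples has a $\lambda$-lifting $(L_v)_{v\neq 0}$. Put $L_0=0$.

Let $N_v=L_v+L_{-v}$. For independent $a,b$ we have $N_a+N_b+N_{a+b}=0$. Replacing $b$ by $-b$ gives $N_{a+b}=N_{a-b}$. Thus $N$ takes the same value at any two independent functionals, and so $3N_a=0$. It follows that $L$ is odd, and that $L_{a+b}=L_a+L_b$ for independent $a,b$.

If $a,b$ are nonzero and dependent, choose $v$ independent of $a$. Then
$$L_{a+b}+L_v=L_{a+b+v}=L_a+L_{b+v}=L_a+L_b+L_v.$$
So $v\mapsto L_v$ is additive. By the norm bound it is $\lambda$-Lipschitz, hence linear. □

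**3.2. Test functions.** Fix a family $\mathcal S$ of triples with union $V$. We shall construct a quasi-saddle function whose extensions produce liftings of $\mathcal S$. It is assembled from 1-Lipschitz functions $g_i$ on $Y$, indexed by
$$I:=V\cup(\mathcal S\times\{1,2,3,4\}).$$

For $v\in V$, put $g_v=v/\|v\|$. For $\sigma=(a,b,c)\in\mathcal S$, consider the following convex cones in $Y$:
$$K_1=[b\ge0]\cap[a+b\le0],\qquad K_2=[a\le0]\cap[b\le0],$$
$$K_3=[a\ge0]\cap[a+b\le0],\qquad K_4=[b\le0]\cap[a+b\ge0].$$
*A union of at most three consecutive cones is convex.* Indeed,
$$K_1\cup K_2=[a\le0]\cap[a+b\le0],\qquad K_2\cup K_3=[b\le0]\cap[a+b\le0],$$
$$K_3\cup K_4=[a\ge0]\cap[b\le0],$$
$$K_1\cup K_2\cup K_3=[a+b\le0],\qquad K_2\cup K_3\cup K_4=[b\le0].$$

Choose $y_\sigma\in Y$ with $y_\sigma+B_Y\subset K_2$, and put
$$g_{\sigma,2}(y)=\min\{d(y,K_2),\ \|y-y_\sigma\|-1\},\qquad g_{\sigma,j}(y)=d(y,K_j)\quad(j\ne2).$$
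For $\alpha>0$ we have $[g_{\sigma,j}<\alpha]=K_j+\alpha U_Y$. For $-1<\alpha\le0$, the set $[g_{\sigma,j}<\alpha]$ is a ball if $j=2$ and is empty otherwise. Moreover, $g_{\sigma,j}\ge g_v$ whenever $K_j\subset[v\le0]$. In particular,
$$g_{\sigma,1},g_{\sigma,2}\ge g_a,\qquad g_{\sigma,2},g_{\sigma,3},g_{\sigma,4}\ge g_b,\qquad g_{\sigma,4}\ge g_c. \tag{2}$$

The parameter will switch these functions on and off. Call a finite sequence *strictly convex* if its consecutive differences strictly increase.

**Definition 3.3.** A *switching system* for $\mathcal S$ consists of points $p_v\in Z$ ($v\in V$) and affine functions $\Psi_i\colon Z\to\mathbb R$ ($i\in I$) with a common Lipschitz constant, such that the following conditions hold for some $N\ge100$.

(S1) $\Psi_v(p_v)=-2$, and $100\le\Psi_v(p_w)\le N$ for $w\in V\setminus\{v\}$.

(S2) For $\sigma=(a,b,c)\in\mathcal S$, the values at $p_a,p_b,p_c$ are:

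| | $\Psi_{\sigma,1}$ | $\Psi_{\sigma,2}$ | $\Psi_{\sigma,3}$ | $\Psi_{\sigma,4}$ |
|---|---|---|---|---|
| $p_a$ | $-6$ | $-3$ | $2$ | $10$ |
| $p_b$ | $6$ | $-21$ | $-20$ | $-2$ |
| $p_c$ | $17$ | $9$ | $2$ | $-4$ |

(S3) For $w\in V\setminus\sigma$, the sequence $(\Psi_{\sigma,j}(p_w))_{j=1}^4$ is strictly convex and all its terms are at least $50N$.

Given such a system, we put $T_{\mathcal S}:=\operatorname{conv}\{p_v:v\in V\}$ and define the *test function*
$$f_{\mathcal S}(y,t):=\chi\Big(\inf_{i\in I}\max\{g_i(y),\Psi_i(t)\}\Big)\qquad(y\in Y,\ t\in Z).$$

The test function is 1-Lipschitz in $y$ and Lipschitz in $t$, uniformly in the other variable. It is quasiconcave in $t$, because each term of the infimum is a nondecreasing function of an affine function of $t$. Only quasiconvexity in $y$ requires an argument.

**Lemma 3.4.** *The function $f_{\mathcal S}(\cdot,t)$ is quasiconvex for each $t\in T_{\mathcal S}$. If $\mathcal S$ is finite, this holds for all $t$ in an open set containing $T_{\mathcal S}$. Moreover, $f_{\mathcal S}(\cdot,p_v)=\chi\circ g_v$ for each $v\in V$.*

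*Proof.* Call $t\in Z$ *good* if it satisfies the following three conditions.

(G1) For each $\sigma$, the sequence $(\Psi_{\sigma,j}(t))_j$ is strictly convex and $\Psi_{\sigma,1}(t)+\Psi_{\sigma,4}(t)>2$.

(G2) If $v\in V$, $i\in I$, $\Psi_v(t)\le1$ and $\Psi_i(t)\le1$, then $g_i\ge g_v$.

(G3) If $\Psi_{\sigma,j}(t)\le1$ and $\Psi_{\sigma',j'}(t)\le1$ with $\sigma\ne\sigma'$, then $\Psi_v(t)<-1$ for some $v\in V$.

For finite $\mathcal S$, the good points form an open set. We first check that every convex combination $t=\sum\mu_vp_v$ is good. Note that $\Psi_i(p_v)\ge-21$ for all $i$ and $v$.

Condition (G1) holds at every $p_v$ by (S2) and (S3), and it passes to convex combinations.

For (G2), suppose that $\Psi_v(t)\le1$. By (S1), $-2+102(1-\mu_v)\le1$, so $1-\mu_v\le1/34$. The negative entries of the table correspond exactly to the inequalities (2). Hence, if $g_i\ge g_v$ fails, then $\Psi_i(p_v)\ge2$ and
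$$\Psi_i(t)\ge2-23(1-\mu_v)>1.$$

For (G3), observe that $\Psi_{\sigma,j}(t)\le1$ and (S3) imply $\sum_{w\notin\sigma}\mu_w\le22/(50N)$. The same holds for $\sigma'$. Thus the total weight outside $\sigma\cap\sigma'$ is at most $44/(50N)<1$. So $\sigma\cap\sigma'$ consists of a single functional $v$, and
$$\Psi_v(t)\le-2+(N+2)\frac{44}{50N}<-1.$$

Now let $t$ be good and $-1<\alpha\le1$; the other strict sub-level sets are trivial. Call $i$ *active* if $\Psi_i(t)<\alpha$. Then
$$[f_{\mathcal S}(\cdot,t)<\alpha]=\bigcup_{i\text{ active}}[g_i<\alpha].$$
If some $v\in V$ is active, this union is the half-space $[g_v<\alpha]$, by (G2). At $t=p_v$ this happens for every $\alpha\in(-1,1]$, which proves the last assertion of the lemma.

If no $v\in V$ is active, then by (G3) all active indices come from one triple $\sigma$. For $\alpha\le0$, the union is empty or a ball. For $\alpha>0$, it equals $\big(\bigcup_{j\in J}K_j\big)+\alpha U_Y$, where $J=\{j:\Psi_{\sigma,j}(t)<\alpha\}$. By (G1), $J$ consists of consecutive integers and does not contain both 1 and 4. The union is therefore convex. □

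The next proposition is the central step. Convexity transports a ball of $X$ from $y_\sigma$ to the hyperplane $[c=0]$. The covering property (1) then leaves no room for a gap between three half-spaces of $X$.

**Proposition 3.5.** *Let $F\colon X\times T_{\mathcal S}\to\mathbb R$ be a quasi-saddle function which agrees with $f_{\mathcal S}$ on $Y\times T_{\mathcal S}$. Suppose that $r>0$ and*
$$|F(x,t)-F(x',t)|\le1\quad\text{for all } t \text{ and all } x,x' \text{ with }\|x-x'\|<r. \tag{3}$$
*Then $\mathcal S$ has a $(1/r)$-lifting.*

*Proof.* The sets $D(t):=[F(\cdot,t)\le0]$ are convex and satisfy (1). By (3),
$$y+rU_X\subset D(t)\quad\text{whenever } y\in Y \text{ and } f_{\mathcal S}(y,t)=-1. \tag{4}$$

Let $v\in V$, and choose $y\in Y$ with $v(y)=-\|v\|$. By Lemma 3.4 and (4), we have $D(p_v)\cap Y=[v\le0]$ and $y+rU_X\subset D(p_v)$. Hence there is a nonzero $\ell\in X^*$ with
$$\sup\ell(D(p_v))\le\inf\ell([v>0]).$$
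Since $\ell$ is bounded above on $[v\le0]$, we have $\ell|_Y=\kappa v$ for some $\kappa\ge0$. The right-hand side is therefore $0$, and so $-\kappa\|v\|+r\|\ell\|\le0$. In particular, $\kappa>0$. The functional $L_v:=\ell/\kappa$ satisfies
$$L_v|_Y=v,\qquad\|L_v\|\le\|v\|/r,\qquad D(p_v)\subset[L_v\le0]. \tag{5}$$

Fix one such $L_v$ for each $v$, and let $\sigma=(a,b,c)\in\mathcal S$. We must show that $L_a+L_b+L_c=0$. Put
$$q=\tfrac12(p_a+p_b),\qquad q'=\tfrac12(q+p_c).$$
The table gives $\Psi_{\sigma,1}(q)=0$, $\Psi_{\sigma,4}(q')=0$ and $\Psi_{\sigma,2}(q')=-3/2$. The last equality yields $f_{\mathcal S}(y_\sigma,q')=-1$. Consequently,
$$K_1\subset D(q),\qquad K_4\subset D(q'),\qquad y_\sigma+rU_X\subset D(q').$$

Choose $u\in Y$ with $a(u)=1$ and $b(u)=-1$. Then $c(u)=0$ and $-u\in K_1\subset D(q)$. For small $\eta>0$, the point $z=u+\eta(u-y_\sigma)$ belongs to $K_4$. Since $u$ lies strictly between $y_\sigma$ and $z$, it is an interior point of $D(q')$ in $X$.

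Suppose that $L_a+L_b+L_c\ne0$, and take $x\in X$ at which this sum equals 3. The sum vanishes on $Y$, and $a,b$ are independent. So, after adding a suitable element of $Y$ to $x$,
$$L_a(x)=L_b(x)=L_c(x)=1.$$
For small $s>0$ we have $u+sx\in D(q')\subset D(q)\cup D(p_c)$. Since $L_c(u+sx)=s>0$, it follows from (5) that $u+sx\in D(q)$. Averaging with $-u$, we obtain
$$\tfrac s2x\in D(q)\subset D(p_a)\cup D(p_b).$$
This contradicts (5), because $L_a$ and $L_b$ are both positive at $x$. □

**3.3. Extension of quasi-saddle functions from a subspace.** It remains to build switching systems and to collect the results.

**Theorem 3.6.** *Let $Y$ be a subspace of a normed space $X$, with $\dim Y\ge2$.*

*(a) Suppose that $\lambda:=\lambda(Y,X)<\infty$. Let $f$ be a quasi-saddle function on $Y\times T$ whose sections $f(\cdot,t)$ have a common invertible modulus of continuity $\omega$. Then $f$ has a quasi-saddle extension $F$ to $X\times T$ such that*
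$$|F(x,t)-F(x',t)|\le\omega(\lambda\|x-x'\|),$$
$$|F(x,t)-F(x,t')|\le\sup_{y\in Y}|f(y,t)-f(y,t')|.$$

*(b) There is a quasi-saddle function $f$ on $Y\times\mathbb R^6$, 1-Lipschitz in each variable, with the following property: if some quasi-saddle extension of $f$ to $X\times\mathbb R^6$ satisfies (3), then $\lambda(Y,X)\le1/r$.*

*(c) Assertion (b) also holds with $\mathbb R^6$ replaced by a suitable bounded convex subset of a space $\ell_1(V)$.*

*Proof.* (a) Order the pairs $(M,\varepsilon)$ from Fact 2.3 by increasing $M$ and decreasing $\varepsilon$, and let $P_{M,\varepsilon}$ be the corresponding maps. Take an ultrafilter $\mathcal U$ containing all tails of this directed set, and put
$$F(x,t)=\lim_{\mathcal U}f(P_{M,\varepsilon}x,t).$$
The terms are eventually defined and within $\omega((\lambda+1)\|x\|)$ of $f(0,t)$, so the limit exists. It equals $f(x,t)$ for $x\in Y$. Each function $f(P_{M,\varepsilon}\,\cdot,\cdot)$ is quasi-saddle on $M\times T$ and satisfies both estimates with $\lambda+\varepsilon$ in place of $\lambda$. Passing to the limit proves (a).

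(c) Let $\mathcal S$ be the family of all triples, and let $p_v$ ($v\in V$) be the unit vectors of $\ell_1(V)$. Define linear functionals $\Psi_i$ by the table in (S2) and by
$$\Psi_v(p_v)=-2,\qquad\Psi_v(p_w)=100\ \ (w\ne v),\qquad\Psi_{\sigma,j}(p_w)=5000j^2\ \ (w\notin\sigma).$$
They are uniformly bounded and form a switching system with $N=100$. By Lemma 3.4, Proposition 3.5 and Lemma 3.2, the restriction of $f_{\mathcal S}$ to $Y\times T_{\mathcal S}$ has the required property. A dilation of $T_{\mathcal S}$ makes it 1-Lipschitz in $t$.

(b) We first treat a finite family $\mathcal S$ containing at least two triples, using the classical neighborliness of the moment curve [6]. Choose distinct reals $\tau_v$ ($v\in V$), and put
$$p_v=(\tau_v,\tau_v^2,\dots,\tau_v^6).$$
Restriction to the curve $(\tau,\dots,\tau^6)$ identifies the affine functions on $\mathbb R^6$ with the polynomials of degree at most six. Let $\Psi_v$ and $\Psi_{\sigma,j}$ correspond to
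$$\Lambda_1(\tau-\tau_v)^2-2\qquad\text{and}\qquad Q_{\sigma,j}(\tau)+\Lambda_2\,j^2\prod_{v\in\sigma}(\tau-\tau_v)^2,$$
where $Q_{\sigma,j}$ has degree at most two and interpolates the values in (S2). For large $\Lambda_1$, condition (S1) holds with some $N$. Condition (S3) then holds for large $\Lambda_2$. Since $V$ has at least five elements, (S1)–(S3) imply that all the $\Psi_i$ exceed 1 at the barycenter $t^*$ of the points $p_v$.

By Lemma 3.4 and compactness, there is $\theta>0$ such that $f_{\mathcal S}(\cdot,t)$ is quasiconvex whenever $d(t,T_{\mathcal S})\le\theta$. Put
$$h(y,t)=\min\Big\{f_{\mathcal S}(y,t),\ \chi\big(2-3\,d(t,T_{\mathcal S})/\theta\big)\Big\}.$$
Both terms are quasiconcave in $t$, and $h(\cdot,t)\equiv-1$ when $d(t,T_{\mathcal S})\ge\theta$. So $h$ is quasi-saddle on all of $Y\times\mathbb R^6$. It is Lipschitz, it is 1-Lipschitz in $y$, and it agrees with $f_{\mathcal S}$ on $Y\times T_{\mathcal S}$. Also, $h(\cdot,t)\equiv1$ for $t$ near $t^*$.

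Now choose positive numbers $\lambda_n<\lambda(Y,X)$ tending to $\lambda(Y,X)$. By Lemma 3.2, there are finite families $\mathcal S_n$ with no $\lambda_n$-lifting. After enlarging them, we may assume that each contains at least two triples. Let $h_n$ be the corresponding functions just constructed.

Translate and dilate their parameter variables, successively for $n=1,2,\dots$. In this way we arrange that each $h_n$ is 1-Lipschitz in $t$ and that
$$h_n(\cdot,t)\equiv1\ \text{ for }\|t\|\le\rho_{n-1},\qquad h_n(\cdot,t)\equiv-1\ \text{ for }\|t\|\ge\rho_n,$$
where $0=\rho_0<\rho_1<\cdots$ and $\rho_n\to\infty$. Define
$$f=\sum_{n\ge1}(h_n-1).$$
For $\rho_{n-1}\le\|t\|\le\rho_n$ we have $f=h_n-2n+1$. Hence $f$ is nonpositive, quasiconvex in $y$, and 1-Lipschitz in each variable. Moreover, $h_n=\chi(f+2n-1)$ everywhere. Therefore
$$[f(y,\cdot)>\alpha]=[h_n(y,\cdot)>\alpha+2n-1]\qquad(-2n\le\alpha<-2n+2),$$
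and $f$ is quasiconcave in $t$.

Let $F$ be a quasi-saddle extension of $f$ satisfying (3). Then $\chi(F+2n-1)$ is a quasi-saddle extension of $h_n$ satisfying (3). By Proposition 3.5, $\mathcal S_n$ has a $(1/r)$-lifting. Thus $\lambda_n<1/r$ for every $n$, which proves (b). □

**Corollary 3.7.** *For a subspace $Y\subset X$ with $\dim Y\ge 2$, the following assertions are equivalent.*

*(i) $Y$ is locally complemented in $X$.*

*(ii) For every convex set $T$, each uniformly continuous quasi-saddle function on $Y\times T$ has a uniformly continuous quasi-saddle extension to $X\times T$.*

*(iii) Assertion (ii) holds for every bounded convex set $T$.*

*(iv) Each Lipschitz quasi-saddle function on $Y\times\mathbb R^6$ has a uniformly continuous quasi-saddle extension to $X\times\mathbb R^6$.*

*In this case, $\lambda(Y,X)$ is the least $\lambda$ such that every quasi-saddle function on $Y\times\mathbb R^6$ which is 1-Lipschitz in each variable has a quasi-saddle extension which is $\lambda$-Lipschitz in the first variable.*

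*Proof.* A uniformly continuous function satisfies (3) for some $r>0$. A function which is $\lambda$-Lipschitz in the first variable satisfies (3) with $r=1/\lambda$. Now apply Theorem 3.6. □

**Example 3.8.** For the plane $x_1+x_2+x_3=0$ in $\ell_\infty^3$, the optimal factor is its relative projection constant $4/3$. The closed span of the Rademacher functions in $L_1[0,1]$ is reflexive and uncomplemented, so (iv) fails for it.

**Corollary 3.9.** *Let $X$ be a Banach space.*

*(a) $X$ is isomorphic to a Hilbert space if and only if assertion (iv) of Corollary 3.7 holds for all closed subspaces $Y$ with $\dim Y\ge2$.*

*(b) Let $\dim X\ge3$. Then $X$ is a Hilbert space if and only if, for each two-dimensional $Y\subset X$, every Lipschitz quasi-saddle function on $Y\times\mathbb R^6$ has a quasi-saddle extension with the same Lipschitz constant in the first variable.*

*Proof.* Combine Theorem 3.6 with two known results. A Banach space is isomorphic to a Hilbert space if and only if all its closed subspaces are locally complemented (see [5]; this rests on [10]). A Banach space of dimension at least three is a Hilbert space if and only if each of its two-dimensional subspaces is the range of a norm-one projection [8]. □

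## 4. Extension from uniformly convex sets

We use uniform convexity in the sense of [1, Definition 4.1]. Thus a convex set $A$ is *uniformly convex* if, for each $\varepsilon\in(0,\operatorname{diam}A)$, the midpoints of pairs of boundary points at distance at least $\varepsilon$ stay at a distance from $\partial A$ which is bounded below by a positive number. The set is *nontrivial* if $\emptyset\ne A\ne X$.

**Fact 4.1** ([1, Proposition 4.3 and Corollary 4.4]). *A nontrivial uniformly convex set $A$ is bounded and has nonempty interior. Moreover, there is a nondecreasing function $\delta\colon(0,\infty)\to(0,\infty)$ such that*
$$\tfrac{y+z}2+\delta(\|y-z\|)U_X\subset\overline A\quad\text{for all distinct }y,z\in\overline A.$$

**4.1. Extension of the sub-level sets.**

**Convention.** *In this subsection, $A$ is a closed nontrivial uniformly convex set, $\operatorname{diam}T\le1$, and $f\colon A\times T\to[0,1]$ is a quasi-saddle function with an invertible modulus of continuity $\omega$. We write $C_\alpha(t)=[f(\cdot,t)<\alpha]$.*

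Although $f(y,\cdot)$ is only quasiconcave, the distances to its super-level sets are convex functions, and so they can be averaged over the levels. For $y\in A$ and $t\in T$, put
$$e_\beta(y,t)=\min\{1,\ d(t,[f(y,\cdot)\ge\beta])\}.$$
As a function of $t$, this is either the distance to a nonempty convex set or the constant 1. Hence it is convex and 1-Lipschitz. It is nondecreasing in $\beta$ and vanishes for $\beta\le f(y,t)$. For $\beta>f(y,t)$ it satisfies
$$e_\beta(y,t)\ge\min\{1,\omega^{-1}(\beta-f(y,t))\}. \tag{6}$$

For $0<s\le1$ and $0<\alpha\le1$, define
$$w(s)=\delta(\omega^{-1}(s)),\qquad\gamma(s)=\int_0^sw(s-u)\min\{1,\omega^{-1}(u)\}\,du>0,$$
$$R_\alpha(y,t)=\int_0^\alpha w(\alpha-\beta)\,e_\beta(y,t)\,d\beta.$$

**Lemma 4.2.** *The nonnegative functions $R_\alpha$ have the following properties.*

*(a) $R_\alpha(y,\cdot)$ is convex and $w(1)$-Lipschitz.*

*(b) $R_\alpha(y,t)>0$ if and only if $y\in C_\alpha(t)$.*

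*(c) If $y\in C_\alpha(t)$ and $z\in A\setminus C_\alpha(t)$, then $R_\alpha(y,t)\le\delta(\|y-z\|)$.*

*(d) $R_\alpha$ is nondecreasing in $\alpha$. If $y\in C_\alpha(t)$ and $\alpha<\alpha+s\le1$, then $R_{\alpha+s}(y,t)\ge R_\alpha(y,t)+\gamma(s)$.*

*Proof.* Parts (a) and (b) follow from the listed properties of $e_\beta$.

In (c), only the values $\beta\in(f(y,t),\alpha)$ contribute to the integral. They fill an interval of length at most 1, and they satisfy
$$\alpha-\beta\le f(z,t)-f(y,t)\le\omega(\|y-z\|).$$
So the integrand is at most $\delta(\|y-z\|)$.

For (d), split the integral defining $R_{\alpha+s}$ at $\beta=\alpha$. The first part is at least $R_\alpha$, because $w$ is nondecreasing. The second part is nonnegative, and by (6) it is at least $\gamma(s)$ when $f(y,t)<\alpha$. □

Let $P_\alpha(t)$ be the set of all $x\in X$ for which there is a finite convex combination $\sum\mu_iy_i$ of points of $A$ such that
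$$\Big\|x-\sum_i\mu_iy_i\Big\|<\sum_i\mu_iR_\alpha(y_i,t). \tag{7}$$
These sets are convex. By Lemma 4.2, they contain $C_\alpha(t)$ and increase with $\alpha$. They also satisfy (1), since the right-hand side of (7) is convex in $t$.

Uniform convexity enters through the following lemma.

**Lemma 4.3.** *Let $x\in X\setminus A$ satisfy (7).*

*(a) If $z\in A$ and $[x,z)\cap A=\emptyset$, then $z\in C_\alpha(t)$.*

*(b) The points $y_i$ belonging to $C_\alpha(t)$ have total weight greater than $1/2$.*

*Proof.* Take any $z\in A$ with $[x,z)\cap A=\emptyset$; such points exist because $A$ is closed. Separating $[x,z]$ from $\operatorname{int}A$, we find a norm-one $\ell\in X^*$ with $\sup\ell(A)=\ell(z)\le\ell(x)$. Put $m(y)=\ell(z)-\ell(y)$, which is nonnegative on $A$. By (7),
$$\sum_i\mu_im(y_i)<\sum_i\mu_iR_\alpha(y_i,t). \tag{8}$$
Fact 4.1 gives $m(y)+m(y')\ge2\delta(\|y-y'\|)$ for distinct $y,y'\in A$. Together with Lemma 4.2(b),(c), this yields
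$$R_\alpha(y,t)\le m(y)+m(y')\qquad(y\in A,\ y'\in A\setminus C_\alpha(t)). \tag{9}$$

If $z\notin C_\alpha(t)$, then (9) with $y'=z$ contradicts (8), since $m(z)=0$. This proves (a).

For (b), let $J=\{i:y_i\in C_\alpha(t)\}$ and $\mu=\sum_{i\in J}\mu_i$, and suppose that $\mu\le1/2$. Average (9) over $y'=y_j$, $j\notin J$, with weights $\mu_j/(1-\mu)$. Then sum over $y=y_i$, $i\in J$, with weights $\mu_i$. Since $R_\alpha(y_i,t)=0$ for $i\notin J$, we get
$$\sum_i\mu_iR_\alpha(y_i,t)\le\sum_{i\in J}\mu_im(y_i)+\frac{\mu}{1-\mu}\sum_{j\notin J}\mu_jm(y_j)\le\sum_i\mu_im(y_i).$$
This again contradicts (8). □

**4.2. Extension of quasi-saddle functions from uniformly convex sets.** When $T$ is a single point, the next result reduces to [1, Theorem 5.5].

**Theorem 4.4.** *Let $A\subset X$ be a nontrivial uniformly convex set, and let $T$ be a bounded convex subset of a normed space. Every uniformly continuous quasi-saddle function $f$ on $A\times T$ has a uniformly continuous quasi-saddle extension $F$ to $X\times T$ with $\inf f\le F\le\sup f$.*

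*Proof.* The function $f$ is bounded, and its continuous extension to $\overline A\times T$ is uniformly continuous and quasi-saddle. Constant functions extend trivially. So, after rescaling, we may work under the convention of Subsection 4.1, with $\inf f=0$ and $\sup f=1$. For $0<\alpha\le1$, put
$$D_\alpha(t)=C_\alpha(t)\cup(P_\alpha(t)\setminus A).$$
These sets increase with $\alpha$, satisfy (1), and meet $A$ exactly in $C_\alpha(t)$.

They are also convex. Indeed, if $x_1,x_2\in D_\alpha(t)$, then $[x_1,x_2]\subset P_\alpha(t)$. Suppose that this segment meets $A$, and write $[x_1,x_2]\cap A=[z_1,z_2]$, where $z_k$ is the endpoint nearest to $x_k$. Then $z_k\in C_\alpha(t)$, either because $z_k=x_k$ or by Lemma 4.3(a). Hence $[z_1,z_2]\subset C_\alpha(t)$, and so $[x_1,x_2]\subset D_\alpha(t)$.

Define
$$F(x,t)=\inf\big(\{\alpha\in(0,1]:x\in D_\alpha(t)\}\cup\{1\}\big).$$
Then $F$ extends $f$ and takes values in $[0,1]$. It is quasi-saddle, because $[F(\cdot,t)<\alpha]=\bigcup_{0<\beta<\alpha}D_\beta(t)$ for $0<\alpha\le1$.

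To prove uniform continuity, fix $s\in(0,1)$ and choose $\eta>0$ with
$$\omega(\eta)<s,\qquad(1+w(1))\,\eta<\gamma(s)/2.$$
Let $\|x-x'\|+\|t-t'\|<\eta$. We claim that if $x\in D_\alpha(t)$ and $\alpha+s\le1$, then $x'\in D_{\alpha+s}(t')$.

Suppose first that $x'\in A$. Let $z$ be the point of $[x,x']\cap A$ nearest to $x$. As above, $z\in C_\alpha(t)$. Thus $f(x',t')\le f(z,t)+\omega(\eta)<\alpha+s$.

Suppose now that $x'\notin A$. There is a representation (7) of $x$ in which the points of $C_\alpha(t)$ have total weight greater than $1/2$. For $x\notin A$ this is Lemma 4.3(b), and for $x\in A$ we use the single point $x$. By Lemma 4.2(a),(d),
$$\sum_i\mu_iR_{\alpha+s}(y_i,t')\ge\sum_i\mu_iR_\alpha(y_i,t)+\frac{\gamma(s)}2-w(1)\eta>\Big\|x-\sum_i\mu_iy_i\Big\|+\eta.$$
The right-hand side exceeds $\|x'-\sum_i\mu_iy_i\|$. Hence $x'\in P_{\alpha+s}(t')\setminus A$, and the claim is proved.

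If $F(x,t)+s<1$, let $\alpha$ decrease to $F(x,t)$ in the claim to get $F(x',t')\le F(x,t)+s$. Otherwise this inequality is trivial. By symmetry, $|F(x,t)-F(x',t')|\le s$. □

**Corollary 4.5.** *Let $A\subset X$ and $B\subset Z$ be nontrivial uniformly convex sets in normed spaces of dimension at least two. Every uniformly continuous quasi-saddle function on $A\times B$ has a uniformly continuous quasi-saddle extension to $X\times Z$.*

*Proof.* Both sets are bounded, so we may assume that the function takes values in $[0,1]$. Theorem 4.4 extends it to $F\colon X\times B\to[0,1]$. Put $A'=A+2B_X$, and apply the theorem again to $(t,x)\mapsto-F(x,t)$ on $B\times A'$. Changing the sign back, we obtain a uniformly continuous quasi-saddle extension $G\colon A'\times Z\to[0,1]$. Define
$$H(x,t)=\min\{1,\max\{G(x,t),d(x,A)\}\}\quad(x\in A'),$$
and $H(x,t)=1$ for $x\notin A'$. Then $H$ extends the given function and is quasiconcave in $t$. For $\alpha\le1$, the set $[H(\cdot,t)<\alpha]=[G(\cdot,t)<\alpha]\cap[d(\cdot,A)<\alpha]$ is convex. Finally, $H$ is uniformly continuous, since it is so on $A'\times Z$ and equals 1 whenever $d(x,A)\ge1$. □

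**Remark 4.6.** Lipschitz continuity cannot be preserved in Theorem 4.4, even without a parameter. By [4, Theorem 5.3], every proper closed convex subset of $X$ with nonempty interior carries a Lipschitz quasiconvex function with no Lipschitz quasiconvex extension.

We do not know whether boundedness of $T$ can be omitted from Theorem 4.4. We have also not determined the least dimension that can replace 6 in Theorem 3.6(b).
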